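# Exact recovery of graphs of differential inclusions by Laplacian SVDD and sharp conditions on their boundary

Claude

*Autonomous unpublished manuscript*

***Abstract*— Support Vector Data Description (SVDD) approximates a compact set, such as the graph of a differential inclusion, as the kernel bandwidth shrinks. This article asks whether the error can be exactly zero at a positive bandwidth. With the Gaussian kernel, this already fails for an ellipse. With the Laplacian kernel, it is proven that every sufficiently smooth domain of $\mathbb{R}^d$, $d\ge2$, is returned exactly at all small bandwidths. The required smoothness is determined: class $C^d$ suffices if and only if $d$ is even, as it is for phase spaces. In the plane, a complete criterion is given for $C^{1,\beta}$ boundaries with $\beta>1/3$, and this exponent is sharp. As a consequence, dynamical modes can be detected consistently with one fixed kernel.**

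## I. Introduction

Kernel methods can learn which motions a system is able to perform when its input is not measured. Aubin-Frankowski and Petit [1] describe each mode of such a system by a differential inclusion and its graph,

$$q'(t)\in F(q(t)),\qquad K\triangleq\{(q,q')\mid q'\in F(q)\}\subset\mathbb{R}^d,\quad d=2n.$$

They estimate $K$ from samples with the SVDD algorithm [2], and discard a mode when a trajectory leaves its estimate. They prove that the Gaussian estimate lies in any prescribed neighborhood of the data once the bandwidth is small enough. They also observe that the bandwidth has to be tuned for each mode, and that the estimates are not nested as it varies.

We ask whether this convergence can terminate. *If SVDD is given all of $K$, when does it return exactly $K$?* Any excess is a bias that no amount of data removes, and in which a trajectory can violate the inclusion unnoticed. The Gaussian kernel has such a bias on very simple sets (§II-C). For the Laplacian kernel $e^{-\lambda|x-y|}$, which is also admissible in [1], the answer is as follows.

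| Setting | Recovered for all large $\lambda$ | Counterexample |
|---|---|---|
| $d$ even | every $C^{d-1,1}$ domain | of class $C^{d-1,\alpha}$ for all $\alpha<1$ |
| $d\ge3$ odd | every $C^{d,\alpha}$ domain, $\alpha>0$ | of class $C^d$ |
| $d=2$, uniform exterior discs | every $C^{1,\beta}$ domain, $\beta>1/3$ | convex, of class $C^{1,1/3}$ |

The exterior disc condition in the last row is also necessary.

Consistency results for one-class machines usually let the bandwidth vanish ([1], [3]). De Vito, Rosasco and Toigo [4] recover closed sets with a fixed Laplacian kernel, but by a different estimator, which projects onto the linear span of the embedded data. SVDD projects onto their convex hull, and the difficulty here comes from this positivity constraint.

The optimal coefficients of Laplacian SVDD form the measure of maximum diversity of $K$ ([5], [6]). Dajani [7] recently determined this measure for balls in dimensions two and three. He also showed that, for balls in any dimension, it charges the boundary sphere and avoids an adjacent annulus. For a ball, symmetry makes the potential constant on the boundary. We prove this constancy without symmetry, and so extend that boundary structure to all smooth domains at large scale. To our knowledge, neither this fact nor the thresholds above were known.

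Several ideas are borrowed. The second-difference and normal-derivative arguments of Lemmas 1 and 3 appear for balls in [7]. The operator with kernel $e^{-\lambda|x-y|}$ is inverted, without sign constraint, by a differential operator in odd dimension in [8] and by semiclassical calculus on smooth manifolds in [9]. Lemma 4 follows this idea at low regularity. Proposition 3 excludes gaps in a support along a curve, as Steinerberger [10] does for the distance kernel.

Section II formulates the problem and treats the Gaussian kernel. Section III proves exact recovery (Proposition 1) and then the sharp thresholds. Section IV returns to finite data and mode detection.

## II. Describing compact sets with SVDD

### A. Notations

Throughout, $d\ge2$, $B(x,r)$ is a closed ball, and $x=(z,x_d)$ with $z\in\mathbb{R}^{d-1}$. A *domain* is a nonempty compact set that, near each boundary point, is the epigraph of a function in suitable orthonormal coordinates. Its class is that of these functions. The positive constants $c,C$ may change from line to line. They do not depend on $\lambda$, unless $\lambda$ has been fixed.

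Set $k(x)\triangleq e^{-|x|}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t-|x|^2/(4t)}dt$. Transforming the Gaussians gives $\hat k(\xi)=C(1+|\xi|^2)^{-(d+1)/2}$. Transforming in $z$ only gives

$$\int k(z,x_d)e^{-i\xi\cdot z}dz=\frac{\gamma}{(1+|\xi|^2)^{d/2}}\;\mathbb{E}\exp\Big(-\frac{x_d^2(1+|\xi|^2)}{4Z}\Big),\tag{1}$$

where $\gamma\triangleq\int e^{-|z|}dz$ and $Z$ is a standard gamma variable of shape $d/2$. We also record that, for $y\neq0$,

$$\partial_1^2k(y)=k(y)\Big(\frac{y_1^2}{|y|^2}-\frac{|y|^2-y_1^2}{|y|^3}\Big).\tag{2}$$

### B. SVDD as an equilibrium problem

SVDD computes the smallest ball containing $\{k_x\mid x\in K\}$ in the reproducing kernel Hilbert space (RKHS), where $k_x$ is the kernel centered at $x$. It returns the set $K_\lambda^{SVDD}\supset K$ of all $x$ such that $k_x$ lies in this ball. Using the parameter $\lambda$ on $K$ amounts to using the parameter $1$ on

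$$A\triangleq\lambda K,\qquad\text{with boundary }\Gamma\triangleq\partial A.$$

We recall the solution, given for finite sets in [1, Lemma 1]. Let $\bar\mu$ minimize $\iint k(x-y)\,d\bar\mu\,d\bar\mu$ among probability measures on $A$, with minimum $E$. By first variation, $k*\bar\mu\ge E$ on $A$, with equality on $\operatorname{supp}\bar\mu$. For any $w$ in the RKHS,

$$\|k_x-k*\bar\mu\|^2=1-2k*\bar\mu(x)+E,\qquad \int\|k_x-w\|^2d\bar\mu(x)=1-E+\|w-k*\bar\mu\|^2 .$$

Hence the optimal center is $k*\bar\mu$ and the squared radius is $1-E$. It is convenient to work with $\mu\triangleq\bar\mu/E$.

**Definition 1.** A positive Radon measure $\mu$ on a closed set $A$ is an *equilibrium measure* of $A$ if its potential $f\triangleq k*\mu$ satisfies $f\ge1$ on $A$ and $f=1$ on $\operatorname{supp}\mu$.

With this normalization, $\lambda K_\lambda^{SVDD}=\{f\ge1\}$. We say that $K$ is *recovered* at $\lambda$ if $K_\lambda^{SVDD}=K$. By continuity, recovery requires

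$$f=1\quad\text{on }\Gamma.\tag{3}$$

### C. Discussion on the Gaussian kernel

The same description holds for the Gaussian kernel of width $\sigma$, and $f$ is then an entire function. If $\partial K$ contains a segment or an arc of parabola, (3) extends to the whole unbounded curve. This is impossible because $f$ vanishes at infinity.

Smoothness of the boundary does not help. Let $K$ be a centered ellipsoid with semi-axes $a>b$ along the first two coordinates. Then (3) gives $f(a\cos t,b\sin t,0,\dots,0)=1$ for all complex $t$. At $t=ir$, the modulus of the left side is at most

$$\mu(K)\exp\Big(\frac{b^2\sinh^2r-a^2(\cosh r-1)^2}{2\sigma^2}\Big),$$

which tends to $0$ as $r\to\infty$. Thus no Gaussian bandwidth recovers a non-spherical ellipsoid.

## III. Theoretical guarantees on exact recovery

A *frame* at $p\in\Gamma$ is an orthonormal coordinate system with origin $p$ and with $e_d$ the inner normal. In a frame, $\Gamma$ is locally the graph of a function $h$ with $h(0)=0$ and $\nabla h(0)=0$. We write $dS$ for the surface measure of $\Gamma$ and $\Delta_\Gamma$ for its Laplace–Beltrami operator.

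The space $\mathcal C^s$ is $W^{s,\infty}$ for integer $s$, and the Hölder space otherwise. In particular $\mathcal C^d=C^{d-1,1}$. The norm of $\varphi\in\mathcal C^s(\Gamma)$ is the supremum, over all frames, of the norm of $\varphi(z,h(z))$ on a ball of small fixed radius. Different radii give equivalent norms, uniformly for large $\lambda$.

**Assumption 1.** $K$ is a domain of class $\mathcal C^s$, where $s=d$ if $d$ is even, and $s=d+\alpha$ with $0<\alpha<1$ if $d$ is odd.

### A. Main results

We first show that an empty layer separates the mass on $\Gamma$ from the interior mass. This turns (3) into a linear equation on $\Gamma$, for which we find a positive solution.

**Lemma 1** (A priori bounds)**.** *Let $\mu$ be an equilibrium measure of a closed set $A$. With constants depending only on $d$, the masses $\mu(B(x,1))$ are bounded, $f$ is bounded and Lipschitz, and $f-C|x|^2$ is concave. For $x\in\operatorname{supp}\mu$, $|\tau|=1$ and $0<r\le1$,*

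$$r\,\mu(B(x,r/4))\le C\big(r^2+\operatorname{dist}(x+r\tau,A)+\operatorname{dist}(x-r\tau,A)\big).\tag{4}$$

*If $A$ is a $C^1$ domain or a half-space, then $\mu$ has no atom, $f\in C^1(\mathbb{R}^d)$ and $\nabla f=\nabla k*\mu$.*

*Proof.* If $B(x,1)$ contains a point $y$ of the support, then $1=f(y)\ge e^{-2}\mu(B(x,1))$. As $k$ decays exponentially and $|\nabla k|=k$, the function $f$ is bounded and Lipschitz.

Set $D_rw(x)\triangleq w(x+r\tau)+w(x-r\tau)-2w(x)$. By (2), the second derivative of $k$ along a line is at most $k$. On a line through the origin, the singular part is a negative Dirac mass, so the bound persists. Hence $D_rk\le e\,r^2k$. For $|y|\le r/4$ we also have $D_rk(y)\le2e^{-3r/4}-2e^{-r/4}\le-r/3$. Therefore, for every $x$,

$$D_rf(x)\le Cr^2-\tfrac r3\,\mu(B(x,r/4)).$$

This gives the concavity. It also gives (4), since $f=1$ on the support and $f\ge1-C\operatorname{dist}(\cdot,A)$ everywhere.

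In the last case, choose $\tau$ tangent to $\partial A$ when $x\in\partial A$. The right side of (4) is then $o(r)$, so there is no atom. Dominated convergence gives the remaining claims. □

**Lemma 2** (Uniqueness)**.** *Let $\eta$ be a signed Radon measure with $\sup_x|\eta|(B(x,1))<\infty$. If the measure $(k*\eta)\,\eta$ is nonpositive, then $\eta=0$. In particular, a closed set has at most one equilibrium measure.*

*Proof.* Let $b$ range over the $2d$ vectors $\pm e_i/(d+1)$. Set $w(x)\triangleq\sum_be^{2b\cdot x}$ and $\zeta_b\triangleq e^{b\cdot x}\eta/w$. The measures $\zeta_b$ are finite because $e^{b\cdot x}/w\le w^{-1/2}$. Since $\eta=\sum_be^{b\cdot y}\zeta_b$,

$$0\ge\int\frac{k*\eta}{w}\,d\eta=\sum_b\iint k(x-y)e^{-b\cdot(x-y)}d\zeta_b(x)\,d\zeta_b(y).$$

By Fourier inversion, the right side equals

$$C\sum_b\int\operatorname{Re}\Big[\big(1-|b|^2+|\xi|^2-2ib\cdot\xi\big)^{-\frac{d+1}2}\Big]\,|\hat\zeta_b(\xi)|^2d\xi .$$

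The argument of $1-|b|^2+|\xi|^2-2ib\cdot\xi$ is at most $\arcsin|b|\le\pi/(2d+2)$ in absolute value. The real part is therefore positive, so $\zeta_b=0$ and $\eta=0$.

For two equilibrium measures, $(f_1-f_2)(\mu_1-\mu_2)=(1-f_2)\mu_1+(1-f_1)\mu_2\le0$. □

**Lemma 3** (Boundary layer)**.** *There are $\delta,c_0,m_0>0$ and a smooth function $Q$ on $(-\delta,\delta)$ with $Q(0)=1-\gamma m_0$, all depending only on $d$, such that the following holds for every $C^1$ domain $K$ and all large $\lambda$.*

*i) In every frame, $\partial_df\ge c_0$ on $B(0,\delta)$.*

*ii) One has $\mu=\mu_\Gamma+\mu'$, with $\mu_\Gamma$ carried by $\Gamma$ and $\mu'$ at distance at least $\delta$ from $\Gamma$. Along any sequence of frames with $\lambda\to\infty$, $\mu_\Gamma$ converges vaguely to $m_0\,dz$ on $\{x_d=0\}$, and $g\triangleq k*\mu'$ converges to $Q(x_d)$ with all derivatives, uniformly on $B(0,\delta/2)$.*

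*iii) If (3) holds, then $f\le1-c\min(\operatorname{dist}(\cdot,A),1)$ outside $A$. In particular $K$ is recovered.*

*Proof.* Take a sequence of frames with $\lambda\to\infty$. The sets $A$ converge locally to $H\triangleq\{x_d\ge0\}$. By Lemma 1, a subsequence of the measures converges vaguely to a measure $\mu_H$ on $H$, and the potentials converge locally uniformly.

Every point of $H$ is a limit of points of $A$, and every point of $\operatorname{supp}\mu_H$ is a limit of points of $\operatorname{supp}\mu$. So $\mu_H$ is an equilibrium measure of $H$. By Lemma 2, the whole sequence converges and $\mu_H$ is invariant under horizontal translations. Write $\mu_H=dz\otimes m$ and $k*\mu_H(x)=P(x_d)$, where $P\in C^1$ by Lemma 1.

Let $a\triangleq\min\operatorname{supp}m\ge0$. The measure $m$ charges $(a,\infty)$, since otherwise $P$ would vanish at $+\infty$. Thus, for $x_d\le a$,

$$P'(x_d)=\int k(x-y)\frac{y_d-x_d}{|x-y|}\,d\mu_H(y)>0 .$$

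As $P(a)=1\le P(0)$, we get $a=0$. Choose $\delta\le1$ and $c_0$ such that $P'\ge2c_0$ on $[-\delta,\delta]$. Then $P>1$ on $(0,\delta]$. So $0$ is isolated in $\operatorname{supp}m$, and $m_0\triangleq m(\{0\})>0$. Let $Q$ be the potential of the restriction of $\mu_H$ to $\{x_d>0\}$. Then $1=P(0)=\gamma m_0+Q(0)$.

When differentiable concave functions converge pointwise to a differentiable function, their gradients converge locally uniformly [11, Th. 25.7]. Applied to $f-C|x|^2$, this proves i).

A point of $A$ at distance $t\in(0,\delta]$ from $\Gamma$ equals $te_d$ in a frame at a nearest boundary point. By i), $f\ge1+c_0t$ there, so the point is outside the support. This gives the decomposition in ii). On bounded sets, a fixed cutoff in $x_d$ separates $\mu_\Gamma$ from $\mu'$, so each converges to the corresponding part of $\mu_H$. The convergence of $g$ follows, since $k$ is smooth away from $0$ with exponentially decaying derivatives.

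Finally, a point at distance $t>0$ from $A$ equals $-te_d$ in a frame. By the mass bound, there is $t_0$ such that $f\le1/2$ whenever $t\ge t_0$. For $\delta\le t\le t_0$, we have $f\le P(-\delta)+o(1)\le1-c_0\delta$. For $t\le\delta$, (3) and i) give $f\le1-c_0t$. □

**Lemma 4** (Positive single layers)**.** *Under Assumption 1, there is $\theta>0$ with the following property for all large $\lambda$. If $\|\varphi-1\|_{\mathcal C^s(\Gamma)}\le\theta$, then $\varphi=\mathcal S\rho\triangleq k*(\rho\,dS)|_\Gamma$ for some density $\rho$ with $c\le\rho\le C$.*

*Proof.* Set $n\triangleq\lfloor d/2\rfloor$, $L\triangleq(1-\Delta_\Gamma)^n$ and $\mathcal B\triangleq\mathcal C^{s-2n}(\Gamma)$. Thus $\mathcal B=L^\infty$ for even $d$ and $\mathcal B=C^{1,\alpha}$ for odd $d$. For odd $d$, let $Y$ be the decaying fundamental solution of $1-\Delta$ in $\mathbb{R}^d$. The Fourier transform of $Y(\cdot,0)$ is $\frac12(1+|\xi|^2)^{-1/2}$. By (1),

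$$(1-\Delta_z)^ne^{-|z|}=\begin{cases}\gamma\times\text{the Dirac mass at }0,&d\text{ even},\\ 2\gamma\,Y(z,0),&d\text{ odd}.\end{cases}\tag{5}$$

*Step 1: comparison with the flat case.* Work in a frame at $y\in\Gamma$. For some $r_0>0$ depending only on $K$, the graph of $h$ over $\{|z|\le r_0\lambda\}$ covers $\Gamma\cap B(y,r_0\lambda)$. On a unit neighborhood of this range, $|\nabla h|\le1$ and $\|D^2h\|_{\mathcal C^{s-2}}\le C/\lambda$.

We write $w=O_j(\omega)$ if, for each $z_0\ne0$ in this range, the function $w(z_0+r\,\cdot)$ with $r=\min(|z_0|,1)/2$ has $\mathcal C^j$ norm at most $C\omega(z_0)$ on the unit ball. Then $h=O_s(|z|^2/\lambda)$.

Let $\Phi$ be $k$ or $Y$, with $a=1$ or $a=2-d$ respectively. For $i\ge1$, $|D^i\Phi(x)|$ is $O(|x|^{a-i})$ near $0$ and $O(e^{-|x|})$ at infinity. The chain rule gives

$$\Phi(z,h)-\Phi(z,0)=h\int_0^1\partial_d\Phi(z,th)\,dt=O_s\big(\lambda^{-1}|z|^{a+1}e^{-|z|/2}\big).\tag{6}$$

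With summation over repeated indices, $\Delta_\Gamma-\Delta_z=a^{ij}\partial_{ij}+b^i\partial_i$, where

$$a^{ij}=-\frac{h_ih_j}{1+|\nabla h|^2}=O_{s-1}(|z|/\lambda),\qquad b^i=-\frac{(\Delta h+a^{jl}h_{jl})h_i}{1+|\nabla h|^2}=O_{s-2}(1/\lambda).$$

For $z\ne0$, define $E_l\triangleq(1-\Delta_\Gamma)^l[k(z,h(z))]-(1-\Delta_z)^le^{-|z|}$. Then

$$E_{l+1}=(1-\Delta_\Gamma)E_l-(\Delta_\Gamma-\Delta_z)(1-\Delta_z)^le^{-|z|}.$$

Starting from (6), induction gives

$$E_l=O_{s-2l}\big(\lambda^{-1}|z|^{2-2l}e^{-|z|/2}\big),\qquad0\le l\le n.\tag{7}$$

For $x\neq y$ on $\Gamma$, set $R(x,y)\triangleq L_xk(x-y)$ if $d$ is even, and $R(x,y)\triangleq L_xk(x-y)-2\gamma Y(x-y)$ if $d$ is odd. Let $r=|x-y|$. By (5)–(7), the quantity $C\lambda^{-1}r^{2-d}e^{-r/3}$ bounds $|R|$. For odd $d$, it also bounds $|\nabla_xR|$, as well as $r^\alpha$ times the $\alpha$-Hölder seminorm of $\nabla_xR$ on $B(x,\min(r,1)/4)$. Outside the chart, where $r\ge r_0\lambda$, the same bounds follow from exponential decay.

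Let $T\rho(x)\triangleq\int R(x,y)\rho(y)\,dS(y)$. Balls of radius $r$ have surface measure at most $Cr^{d-1}$, so $r^{2-d}$ and $r^{2-d-\alpha}$ are locally integrable on $\Gamma$. Hence

$$\|T\|_{L^\infty\to\mathcal B}\le C/\lambda.\tag{8}$$

For the Hölder estimate between close points $x$ and $x'$, split the integral at $r=4|x-x'|$. The inner part contributes $C\lambda^{-1}|x-x'|\,\|\rho\|_\infty$ and the outer part $C\lambda^{-1}|x-x'|^\alpha\|\rho\|_\infty$.

*Step 2: the leading operator.* We show that $L\mathcal S=V+T$ on $L^\infty$, where $V$ has a linear right inverse $J$ satisfying

$$\|J\|_{\mathcal B\to L^\infty}\le C,\qquad J1\ge c.\tag{9}$$

The derivatives of $k$ of order at most $d-1$ are $O(|x|^{2-d})$ near $0$. So $k*(\rho\,dS)\in C^{d-1}(\mathbb{R}^d)$, and these derivatives may be taken under the integral.

Let $d$ be even, and set $\Psi_y\triangleq(1-\Delta_\Gamma)^{n-1}k(\cdot-y)$. Apply Green's formula outside $\{|z|\le r\}$. By (7), $\nabla\Psi_y$ differs from its flat counterpart by $O(r^{3-d})$ on the boundary, which has measure $O(r^{d-2})$. The metric tends to the flat one as $r\to0$. The flux thus has the same limit as in (5), and for $\psi\in C^1(\Gamma)$,

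$$\int_\Gamma(\nabla\Psi_y\cdot\nabla\psi+\Psi_y\psi)\,dS=\gamma\psi(y)+\int_\Gamma R(\cdot,y)\psi\,dS.$$

Integrating against $\rho(y)\,dS(y)$ gives $L\mathcal S\rho=\gamma\rho+T\rho$, with the last factor $1-\Delta_\Gamma$ understood weakly. We take $V=\gamma I$ and $J=\gamma^{-1}I$.

Let $d$ be odd. Then $L$ has order $d-1$, and the identity holds pointwise with $V\rho\triangleq2\gamma\,Y*(\rho\,dS)|_\Gamma$. Given $\psi\in\mathcal B$, let $w$ be the decaying solution of $(1-\Delta)w=0$ off $\Gamma$ with $w=\psi$ on $\Gamma$. The maximum principle gives $|w|\le\|\psi\|_\infty$.

By the boundary Schauder estimates [12, §8.11], $w$ is $C^{1,\alpha}$ up to $\Gamma$ on each side, with $|\nabla w|\le C\|\psi\|_{\mathcal B}$. The constant depends only on the $C^{1,\alpha}$ bounds of $\Gamma$ at unit scale, so it is uniform in $\lambda$. We have $(1-\Delta)w=2\gamma(J\psi)\,dS$, where $2\gamma J\psi$ is defined as minus the sum of the two normal derivatives of $w$ pointing away from $\Gamma$. Convolving with $Y$ gives $VJ\psi=\psi$.

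For $\psi=1$, consider a unit ball tangent to $\Gamma$ on either side. In it, $w$ lies below the radial solution with boundary value $1$. That solution has a positive outward derivative, which gives $J1\ge c$.

*Step 3: solution.* Set $\rho\triangleq(I+JT)^{-1}JL\varphi$. By (8), (9) and $L1=1$, this is well defined for large $\lambda$, and $\|\rho-J1\|_\infty\le C(\theta+1/\lambda)$. So $c\le\rho\le C$ when $\theta$ is small and $\lambda$ is large.

Applying $V$ to $\rho+JT\rho=JL\varphi$ gives $L(\mathcal S\rho-\varphi)=0$. The functions $v_l\triangleq(1-\Delta_\Gamma)^l(\mathcal S\rho-\varphi)$ are $C^1$ for $l<n$. If $v_{l+1}=0$, then $\int_\Gamma(|\nabla v_l|^2+v_l^2)\,dS=0$. Descending from $v_n=0$, we obtain $v_0=0$. □

**Proposition 1** (Main result: Exact recovery by Laplacian SVDD)**.** *Under Assumption 1, there is $\lambda_0$ such that*

$$\forall\,\lambda\ge\lambda_0,\qquad K_\lambda^{SVDD}=K.$$

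*Moreover, $\mu_\Gamma$ has a density on all of $\Gamma$, bounded above and below by positive constants independent of $\lambda$.*

*Proof.* Set $\varphi\triangleq(1-g)|_\Gamma/(\gamma m_0)$. As $\lambda\to\infty$, $h\to0$ in $\mathcal C^s$ on a fixed ball, uniformly over the frames. With Lemma 3 ii), this gives $\|\varphi-1\|_{\mathcal C^s(\Gamma)}\to0$. For large $\lambda$, Lemma 4 thus provides $\rho$ with $c\le\rho\le C$ and $\mathcal S\rho=1-g$ on $\Gamma$.

The measure $\eta\triangleq\mu_\Gamma-\rho\,dS$ is carried by $\Gamma$, where $k*\eta=f-1$. Since $f=1$ on $\operatorname{supp}\mu_\Gamma$ and $f\ge1$ on $\Gamma$,

$$(k*\eta)\,\eta=-(f-1)\rho\,dS\le0.$$

Lemma 2 yields $\eta=0$. Hence $\mu_\Gamma=\rho\,dS$ and (3) holds. Lemma 3 iii) concludes. □

### B. Further results

Assumption 1 is sharp for both parities. The next example is of class $C^{d-1,\alpha}$ for all $\alpha<1$ when $d$ is even, and of class $C^d$ when $d$ is odd.

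**Proposition 2** (Sharpness)**.** *Let $j\triangleq\lceil d/2\rceil$. Set $\ell(r)\triangleq\ln(1/r)$ for even $d$ and $\ell(r)\triangleq1/\ln(1/r)$ for odd $d$. Let $K$ be a domain that is smooth away from $0$ and coincides near $0$ with*

$$\{x_d\ge(-1)^j|z|^d\ell(|z|)\}.$$

*Then $K_\lambda^{SVDD}\ne K$ for all large $\lambda$.*

*Proof.* Fix $\lambda$ large enough for Lemma 3, and suppose that (3) holds. As $f\in C^1$ and $\partial_df(0)>0$,

$$\phi(z)\triangleq f(z,0)-1\sim-(-1)^jc\,|z|^d\ell(|z|)\qquad(z\to0).$$

Let $p_t$ be the heat kernel of $\mathbb{R}^{d-1}$, and set $\omega(t)\triangleq\int\phi\,p_t$. Then $\omega^{(i)}(t)=t^{-i}\int\phi(\sqrt t\,z)\,\Delta^ip_1(z)\,dz$. As $t\to0$, the ratio $\phi(\sqrt t\,z)/(t^{d/2}\ell(\sqrt t))$ tends to $-(-1)^jc|z|^d$, and it is dominated by $C(1+|z|)^{d+1}$. For $0\le i\le j$,

$$\int|z|^d\Delta^ip_1=\frac{d^i}{dt^i}\,t^{d/2}\Big|_{t=1}\int|z|^dp_1>0 .$$

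Therefore $\omega^{(i)}(t)\sim-(-1)^jc_i\,t^{d/2-i}\ell(\sqrt t)$ with $c_i>0$. By the Leibniz rule,

$$W(t)\triangleq\Big(-\frac{d}{dt}\Big)^j\big[e^{-t}(1+\omega(t))\big]\sim-c_j\,t^{d/2-j}\ell(\sqrt t)\qquad(t\to0).\tag{10}$$

The function $W$ decays exponentially at infinity.

On the other hand, the expectation in (1) is the Fourier transform of a positive measure of mass at most one. Hence $\nu\triangleq(1-\Delta_z)^{d/2}f(\cdot,0)$ is a finite positive measure. On the Fourier transform of $e^{-t}p_t$, the operator $-d/dt$ acts as multiplication by $1+|\xi|^2$. It follows that

$$0\le e^{-t}\int p_t\,d\nu=\begin{cases}W(t),&d\text{ even},\\ \pi^{-1/2}\int_t^\infty(r-t)^{-1/2}W(r)\,dr,&d\text{ odd}.\end{cases}$$

For even $d$, (10) shows that the right side tends to $-\infty$ as $t\to0$. For odd $d$, it is at most $C-c\int_t^{t_0}\frac{dr}{r\ln(1/r)}$ for a small fixed $t_0$, which also tends to $-\infty$. Both cases are contradictory. □

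In the plane, which is the speed–acceleration setting of [1], a one-sided bound on the curvature is enough. We say that $K$ has *uniform exterior discs* if, for some $r_0>0$, every boundary point lies on the boundary of an open disc of radius $r_0$ disjoint from $K$. Convex sets have this property.

**Proposition 3** (Planar criterion)**.** *Let $K\subset\mathbb{R}^2$ be a $C^{1,\beta}$ domain with $1/3<\beta\le1$. For all large $\lambda$, $K$ is recovered if and only if it has uniform exterior discs.*

*Proof.* Suppose that (3) holds, with $\lambda$ large enough for Lemma 3. At each $p\in\Gamma$, Lemma 1 gives $f(x)\le1+\nabla f(p)\cdot(x-p)+C|x-p|^2$, and $|\nabla f(p)|\ge c_0$. So $f<1$ on an open disc of radius at least $c_0/(2C)$ whose boundary contains $p$. This disc avoids $A$.

Conversely, assume uniform exterior discs, and suppose that (3) fails along a sequence $\lambda\to\infty$. Work in a frame at a point where $f|_\Gamma$ is maximal. Then $f(0)>1$, so $0\notin\operatorname{supp}\mu$ and $f$ is smooth near $0$. For small $z$, the exterior disc gives $h(z)\ge-z^2/(r_0\lambda)$. By Lemma 3 i),

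$$f\big(z,-z^2/(r_0\lambda)\big)\le f(z,h(z))\le f(0).$$

The left side is thus maximal at $z=0$, whence

$$\partial_1^2f(0)\le\frac{2\,\partial_2f(0)}{r_0\lambda}\le\frac C\lambda.\tag{11}$$

We now compute the limit of $\partial_1^2f(0)=\partial_1^2g(0)+\int\partial_1^2k\,d\mu_\Gamma$. By Lemma 3 ii), the first term tends to $0$, and the integral over $\{|y|\ge r\}$ tends to $2m_0e^{-r}$.

It remains to control small $|y|$. With $\tau$ tangent to $\Gamma$, (4) gives $\mu_\Gamma(B(x,r))\le Cr^\beta$ for $x\in\operatorname{supp}\mu_\Gamma$ and small $r$. Doubling the radius extends this bound to $x=0$. Also $|y_2|\le C|y|^{1+\beta}$ on $\Gamma\cap B(0,1)$, so (2) gives $|\partial_1^2k(y)|\le1+C|y|^{2\beta-1}$. Summing over dyadic annuli,

$$\int_{|y|<r}|\partial_1^2k|\,d\mu_\Gamma\le C\big(r^\beta+r^{3\beta-1}\big),$$

uniformly in $\lambda$. The sum converges because $3\beta>1$. Letting $r\to0$, we find $\partial_1^2f(0)\to2m_0>0$, which contradicts (11). So (3) holds for all large $\lambda$, and Lemma 3 iii) applies. □

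The exponent $1/3$ cannot be reached, even for convex sets.

**Proposition 4** (Critical exponent)**.** *Let $K\subset\mathbb{R}^2$ be a convex $C^{1,1/3}$ domain that coincides near $0$ with $\{x_2\ge\max(x_1,0)^{4/3}\}$. Then $K_\lambda^{SVDD}\ne K$ for every $\lambda>0$.*

*Proof.* Fix $\lambda$ and suppose that (3) holds. By convexity, $A\subset\{x_2\ge0\}$. The measure $\mu$ charges $\{x_2>0\}$. Otherwise we would have $f(-r,t)<f(-r,0)=1$ for small $r,t>0$, at points of $A$. Hence $\partial_2f(0)=\int k(y)\,y_2|y|^{-1}d\mu>0$.

Since $f\in C^1$, it follows that $\operatorname{supp}\mu\subset\Gamma$ near $0$, and that $f(r,0)\le1-cr^{4/3}$ for small $r>0$. In the notation of Lemma 1 with $\tau=e_1$,

$$D_rf(0)\le-cr^{4/3}.\tag{12}$$

By (2), on the line of points $x=(z,0)$ we have, in the sense of distributions,

$$(1-\partial_z^2)f(\cdot,0)=2\mu|_{\{y_2=0\}}+\int_{y_2>0}k(x-y)\Big(\frac{y_2^2}{|x-y|^2}+\frac{y_2^2}{|x-y|^3}\Big)d\mu(y).$$

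The left side equals $1$ for small $z<0$, and both terms on the right are nonnegative. So $\mu$ has density at most $1/2$ on the flat side of $\Gamma$ near $0$. Moreover, Fatou's lemma as $z\uparrow0$ gives $\int y_2^2|y|^{-3}d\mu<\infty$. On the curved side, $y_2^2|y|^{-3}$ is comparable to $|y|^{-1/3}$. As $\mu$ has no atom, we conclude that $\int|y|^{-1/3}d\mu<\infty$.

The bounds $|\nabla k|\le1$ and $|D^2k(y)|\le C/|y|$ give

$$|D_rk(y)|\le C\min\Big(r,\frac{r^2}{|y|}\Big)=C\,\frac{r^{4/3}}{|y|^{1/3}}\min\Big(\Big(\frac{|y|}r\Big)^{1/3},\Big(\frac r{|y|}\Big)^{2/3}\Big).$$

The last factor is at most $1$ and tends to $0$ with $r$. By dominated convergence, $D_rf(0)=o(r^{4/3})$, which contradicts (12). □

## IV. Application to mode detection from finite data

Let $X_N\subset K$ be a finite dataset such that $K\subset X_N+B(0,\epsilon)$, and let $f_N=k*\mu_N$ be the equilibrium potential of $\lambda X_N$. The SVDD estimate, and its version with a margin, are

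$$K_N\triangleq\{x\mid f_N(\lambda x)\ge1\},\qquad K_N^+\triangleq\{x\mid f_N(\lambda x)\ge e^{-\lambda\epsilon}\}.$$

**Corollary 1** (Set-consistency at a fixed bandwidth)**.** *Let $K$ satisfy Assumption 1 or the sufficient condition of Proposition 3. Fix $\lambda$ large enough, independently of the data. For all small $\epsilon$,*

$$X_N\subset K_N\subset K_N^+,\qquad K\subset K_N^+\subset K+B(0,C\sqrt\epsilon).$$

*Proof.* The triangle inequality gives $f_N(x)\ge e^{-|x-y|}f_N(y)$. Hence $f_N\ge e^{-\lambda\epsilon}$ on $A$, that is, $K\subset K_N^+$. In the RKHS, $\|f\|^2=\mu(A)$ and $\|f_N\|^2=\mu_N(A)$, so

$$\|f-f_N\|_\infty^2\le\|f-f_N\|^2=\int(1-f_N)\,d\mu+\int(1-f)\,d\mu_N\le\lambda\epsilon\,\mu(A).\tag{13}$$

Thus $f\ge1-C\sqrt\epsilon$ on $\lambda K_N^+$, and Lemma 3 iii) gives the last inclusion. □

Inequality (13) holds for every compact set. In Propositions 2 and 4, (3) fails, so $f>1$ on some ball disjoint from $A$. All sufficiently dense datasets therefore produce an estimate that contains a fixed ball outside $K$.

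Consider now finitely many modes whose graphs satisfy the hypotheses of Corollary 1. A single large $\lambda$, hence a single RKHS, serves for all of them. The test based on $K_N^+$ never discards the true mode. It discards a wrong mode as soon as the trajectory is farther than $C\sqrt\epsilon$ from the graph of that mode.

For the car and bike model of [1], which has quadratic drag and a bounded force, the graph over a bounded speed range lies between two arcs of parabola. Once its four corners are rounded by arbitrarily small circular arcs, it is a $C^{1,1}$ domain. The Laplacian kernel then recovers it at every small bandwidth, whereas by §II-C the Gaussian kernel recovers it at none.

## V. Conclusion and perspectives

For smooth graphs, Laplacian SVDD has no bias below a positive bandwidth. The critical regularity is $d$ derivatives, and the endpoint is included exactly when $d$ is even. For planar sets with uniform exterior discs, the threshold drops to $C^{1,1/3}$, with the endpoint excluded.

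Some questions remain open. The value of $\lambda_0$ comes from a compactness argument and is not explicit, and we do not claim that the rate in Corollary 1 is optimal. Domains with corners are not covered. Finch [13] reports gaps in the support next to corners for the distance kernel, so it would be of interest to determine which angles permit exact recovery.

## References

[1] P.-C. Aubin-Frankowski and N. Petit. Data-driven approximation of differential inclusions and application to detection of transportation modes. In *European Control Conference*, 2020.

[2] D. M. J. Tax and R. P. W. Duin. Support vector data description. *Machine Learning*, 54(1):45–66, 2004.

[3] R. Vert and J.-P. Vert. Consistency and convergence rates of one-class SVMs and related algorithms. *Journal of Machine Learning Research*, 7:817–854, 2006.

[4] E. De Vito, L. Rosasco, and A. Toigo. Learning sets with separating kernels. *Applied and Computational Harmonic Analysis*, 37(2), 2014.

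[5] M. W. Meckes. Magnitude, diversity, capacities, and dimensions of metric spaces. *Potential Analysis*, 42, 2015.

[6] T. Leinster and E. Roff. The maximum entropy of a metric space. *Quarterly Journal of Mathematics*, 72(4), 2021.

[7] A. Dajani. Maximum diversity and support transitions on disks and three-dimensional balls. arXiv:2610.38031, 2026.

[8] J. A. Barceló and A. Carbery. On the magnitudes of compact sets in Euclidean spaces. *American Journal of Mathematics*, 140(2), 2018.

[9] H. Gimperlein, M. Goffeng, and N. Louca. The magnitude and spectral geometry. arXiv:2201.11363, 2022.

[10] S. Steinerberger. Distance equilibrium measures and curvature in metric spaces. arXiv:2602.19311, 2026.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, second edition, 1983.

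[13] S. Finch. When positivity matters II: Reuleaux triangle. arXiv:2612.01755, 2026.
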